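# On the Price of Randomness in Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much data the $k$-greedy equivalence search algorithm (KES) needs in order to recover a Bayesian network. Under faithfulness, KES is known to be asymptotically optimal for every $k$. We show that the sample sizes behind these guarantees can differ exponentially. We construct a binary naive Bayes distribution with $n$ features, whose dependencies all have inverse polynomial strength, and we analyze it under the BIC and the BDeu. Greedy search ($k=1$) recovers the model from polynomially many cases. For each fixed $0<k<1$, KES has a threshold with exponent $\theta=(1-k)/(2-k)$. From a fixed polynomial up to $2^{(\theta-\varepsilon)n}$ cases, a run on typical data succeeds with exponentially small probability. From $2^{(\theta+\varepsilon)n}$ cases on, it succeeds with probability tending to one. For $k=0$, the failure probability is bounded away from zero at some sample size of at least $2^{(1-\varepsilon)n}$. For the BIC, this matches the exponent of a general upper bound.

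## 1 INTRODUCTION

A common way of learning a Bayesian network (BN) is to move between neighboring models for as long as a score improves. The greedy equivalence search algorithm (GES) always takes the best move, and Chickering (2002) shows that it asymptotically finds the generative model under faithfulness. Nielsen, Kočka and Peña (2003) observe that any improving move would do. Their $k$-greedy equivalence search algorithm (KES) takes the best among a random fraction $k$ of the improving moves. It ranges from GES at $k=1$ to the stochastic equivalence search algorithm (SES) at $k=0$, and their Theorem 3 states that it is asymptotically optimal for every $k$. Castelo and Kočka (2003) and, more recently, Ejaz and Bareinboim (2025) give results of the same kind for arbitrary improving moves.

These results do not tell the values of $k$ apart, but experiments do. On the Alarm database, Nielsen et al. report that 565, 918 and 1000 out of 1000 runs end with a lower score than GES when $k$ is 0.8, 0.4 and 0, respectively. It is natural to ask whether their theorem has a quantitative version, in which KES needs at most polynomially more data than GES.

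Earlier finite sample studies address other questions. Zuk et al. (2006) bound the probability that the BIC prefers a given wrong model, leaving the search aside. Nandy et al. (2018) prove high-dimensional consistency of GES for sparse Gaussian networks. The danger of dense intermediate models is also known. Nazaret and Blei (2024) and Ejaz and Bareinboim (2025) observe it empirically, and Chickering (2020) designs a variant of GES that avoids large conditioning sets. We know of no earlier lower bound that separates the sample sizes needed by GES and KES.

We prove that the quantitative version is false for every fixed $k<1$, already for a naive Bayes model. For $0<k<1$ we find the exact exponent of the sample size that KES needs on our example. For $k=0$ the exponent is as large as a general upper bound for the BIC permits. The reason is that random moves turn many features into ancestors of the central node. This can only be undone by passing through a model in which some feature has many parents, and the score rejects such a model unless the sample is exponentially large.

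Section 2 reviews the concepts we need and proves the upper bound. Section 3 presents the example. Sections 4 and 5 analyze KES and SES, respectively, and Section 6 discusses the results.

## 2 BASIC CONCEPTS

Let $V$ be a set of $v$ binary variables. For an acyclic directed graph (DAG) $G$ over $V$, we write $Pa(Y)$ for the parents of $Y$ and $M(G)$ for the model that $G$ represents. A *v-structure* is a subgraph $X\to Y\leftarrow Z$ with $X$ and $Z$ non-adjacent. An arc $X\to Y$ is *covered* if $Pa(Y)=Pa(X)\cup\{X\}$. Two DAGs represent the same model iff they have the same skeleton and v-structures (Verma and Pearl 1990), and iff they are connected by covered arc reversals (Chickering 1995). The *moral graph* of a DAG is the undirected graph in which each node forms a clique with its parents.

The *neighbors* of a model are the models obtained by adding or removing one arc in any of its representatives. KES starts from the empty graph and stops when no neighbor has a higher score. If $b\ge1$ neighbors have a higher score, it draws a uniformly random subset of $\max(1,\lfloor kb\rfloor)$ of them and moves to the best one drawn. Its asymptotic optimality rests on the following fact.

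**Theorem 1** *(Chickering 2002, proofs of Lemmas 9 and 10) Let $p$ be faithful to a DAG $G^*$ and let $M\neq M(G^*)$. Then some representative of $M$ either admits a new arc $X\to Y$ with $X\not\perp Y\,|\,Pa(Y)$ in $p$, or has an arc $X\to Y$ with $X\perp Y\,|\,Pa(Y)\setminus\{X\}$ in $p$.*

The data are $N$ cases sampled i.i.d. from $p$. We write $I$ for conditional mutual information under $p$, and $\hat I$ and $\hat H$ for information and entropy under the empirical distribution $\hat p$. All are measured in nats, and juxtaposition denotes union.

The score of a DAG is $\sum_X f(X|Pa(X))$, where $f(X|P)=\varphi(PX)-\varphi(P)$. For a set $W$ of $w$ variables whose configurations have counts $N_x$, the BIC and the BDeu are given, respectively, by

$$\varphi(W)=-N\hat H(W)-2^{w-1}\ln N,\qquad \varphi(W)=\sum_x\ln\frac{\Gamma(\alpha2^{-w}+N_x)}{\Gamma(\alpha2^{-w})}.$$

The equivalent sample size $\alpha>0$ is fixed. Adding the arc $X\to Y$ when $Pa(Y)=P$ changes the score by

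$$\Delta(X,Y|P)=f(Y|PX)-f(Y|P),$$

which is symmetric in $X$ and $Y$.

Let $\kappa(W)$ be the relative entropy of the marginal $\hat p(W)$ with respect to $p(W)$.

**Theorem 2** *(Agrawal 2020, Theorem I.3 with $t=N/2$) If $W$ has $m$ configurations, then $E\,e^{N\kappa(W)/2}\le2^{m-1}$.*

By Markov's inequality, $N\kappa(W)$ exceeds $2^{w+1}\ln2+2(w+1)\ln v$ with probability at most $v^{-w-1}$. There are at most $v^w/w!$ sets of size $w$. Thus, for $v\ge256$ and with probability at least $1-2/v$,

$$N\kappa(W)\le7\cdot2^s\ln v\quad\text{for all } s\ge0 \text{ and all } W \text{ with } |W|=s+2.\tag{1}$$

Let $\ell=\ln\frac{p(X,Y|P)}{p(X|P)p(Y|P)}$, where $Y$ may also be a set. Then

$$\hat I(X;Y|P)-E_{\hat p}\,\ell=[\kappa(PXY)-\kappa(PX)]-[\kappa(PY)-\kappa(P)].$$

Both brackets lie between $0$ and $\kappa(PXY)$, so Pinsker's inequality gives

$$|\hat I(X;Y|P)-I(X;Y|P)|\le\kappa(PXY)+\max|\ell|\,\sqrt{2\kappa(PXY)}.\tag{2}$$

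Note that $\ell=0$ under conditional independence. The following routine bound is our benchmark.

**Theorem 3** *Fix $\tau\ge0$. Let $p$ be a distribution on $v$ binary variables that is faithful to $G^*$, and suppose that each nonzero $I(X;Y|P)$ is at least $v^{-\tau}$. If $N\ge2^vv^{2\tau+4}$ then, with probability $1-o(1)$ as $v\to\infty$, every run of KES with the BIC and any $k$ returns $M(G^*)$.*

**Proof:** Assume (1) and let $s=|P|$. If $X\perp Y|P$, then (2) gives $\Delta\le7\cdot2^s\ln v-2^{s-1}\ln N<0$.

By Pinsker's inequality, every marginal of $\hat p$ is within $\delta=O(v^{-\tau-2}\sqrt{\ln v})$ of that of $p$ in the $L_1$ norm. Their entropies therefore differ by at most $\delta\ln(2^v/\delta)=o(v^{-\tau})$ (Cover and Thomas 2006, Theorem 17.3.3). Also $2^v\ln N=o(Nv^{-\tau})$. Hence $\Delta>0$ whenever $X\not\perp Y|P$. By Theorem 1, a run can only stop at $M(G^*)$. □

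## 3 A NAIVE BAYES TRAP

**Example 1** *Let $\rho=n^{-2}$ and $\rho_i=\rho\sqrt{1+i/(10n)}$. The hub $C$ and the features $X_1,\dots,X_n$ take values in $\{-1,1\}$, with*

$$p(c,x_1,\dots,x_n)=\frac12\prod_{i=1}^n\frac{1+\rho_i\,c\,x_i}{2}.$$

*We take $r$ independent copies of this distribution, where $1\le r\le n$, so that $v=r(n+1)$. The DAG $G^*$ has an arc from each hub to each of its features, and $M^*=M(G^*)$.*

The main case is $r=1$. From now on $n$ is sufficiently large. Asymptotic notation refers to $n\to\infty$, and is uniform in $N$, in $r$ and in the variables involved. Variables mentioned together belong to the same copy unless stated otherwise.

Condition on a configuration of a set $P$ of features. The mean of $C$ becomes

$$\mu=\tanh\Big(\sum_{X_j\in P}x_j\operatorname{artanh}\rho_j\Big)=O(1/n).$$

For features outside $P$, the mean of $X_i$ is $\rho_i\mu$. Its covariance with $C$ is $\rho_i(1-\mu^2)$, and its covariance with $X_j$ is $\rho_i\rho_j(1-\mu^2)$.

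Two $\pm1$ variables with small means $m_1,m_2$ and small covariance $\gamma$ have $e^\ell=1+\gamma xy/((1+m_1x)(1+m_2y))$. Their mutual information is therefore $\gamma^2/(2(1-m_1^2)(1-m_2^2))+O(|\gamma|^3)$. It follows that

$$I(X_i;C|P)=\tfrac12\rho_i^2\,(1+O(n^{-2})),\qquad I(X_i;X_j|P)=\tfrac12\rho_i^2\rho_j^2\,(1+O(n^{-2})),\tag{3}$$

and that $\max|\ell|=O(\sqrt I)$ in both cases. In particular, $p$ is faithful to $G^*$ and Theorem 3 applies with $\tau=9$.

### 3.1 SCORE DIFFERENCES

Assume that $N\ge v^{30}$; we have not tried to optimize this exponent. Define

$$d=\lceil\log_2(N\rho^4)\rceil,\qquad D=\lceil\log_2(N\rho^2)\rceil,\qquad t_s=2^{s-1}(\ln N+\beta s\ln2),$$

where $\beta=0$ for the BIC and $\beta=1$ for the BDeu.

We call the data *typical* if (1) holds and, for every $W\subseteq V$ with $|W|\le\min(D,n)+2$, all the counts are within a factor of two of $N2^{-|W|}$. Each such configuration has probability $2^{-|W|}(1+O(n\rho))$, so its expected count is at least $n^4/9$. There are at most $(2v+1)^{n+2}$ of them. By the Chernoff bound, the data are typical with probability $1-o(1)$.

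In the rest of the paper the data are typical and fixed, and the score is either the BIC or the BDeu. Probabilities refer to the random choices of the algorithm.

**Lemma 1** *Let $s=|P|\le\min(D,n)$ and $I=I(X;Y|P)$, where $X$ and $Y$ may lie in different copies. Then*

$$\Delta(X,Y|P)=NI-t_s+\xi+O\big(\sqrt{NI\,2^s\ln v}\big),\qquad|\xi|\le8\cdot2^s\ln v.\tag{4}$$

*Moreover:*

*(a) $\Delta<0$ if $I=0$, or if $s=D$, or if $X,Y$ are features and $s\ge d$.*

*(b) If $X,Y$ are features, then $\Delta\le O(N\rho^4)$. If also $s\le d+1$, then $|\Delta|=o(N\rho^2)$.*

*(c) If $s\le d+1$, then $\Delta(X_i,C|P)=\frac12N\rho_i^2(1+o(1/n))$.*

*(d) If $I>0$ and $s\le d-3\log_2n$, then $\Delta>0$.*

*(e) If $X$ is a feature, $P$ is a nonempty set of other features and $Q\subseteq P$, then $f(X|Q)+\Delta(X,C|P)<f(X|C)$. In particular, $\Delta(X,C|P)<\Delta(X,C|\emptyset)$.*

**Proof:** For $0<a\le\alpha$ and $m\ge1$ we have $\ln\Gamma(a)=-\ln a+O(1)$ and, by Stirling's formula, $\ln\Gamma(a+m)=(m+a-\frac12)\ln m-m+O(1)$. Typical counts satisfy $\ln N_x=\ln N-w\ln2+O(1)$. Summing over configurations shows that, up to a term independent of $W$,

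$$\varphi(W)=-N\hat H(W)-t_w+O(2^w)$$

for the BDeu. For the BIC this holds by definition. Since $t_{s+1}-t_s=t_s+O(2^s)$, we obtain

$$f(X|P)=-N\hat H(X|P)-t_s+O(2^s),\qquad \Delta=N\hat I-t_s+O(2^s).$$

Now (4) follows from (1), (2) and $\max|\ell|=O(\sqrt I)$.

As $t_s\ge15\cdot2^s\ln v$, equation (4) and the inequality between arithmetic and geometric means give $\Delta\le O(NI)-6\cdot2^s\ln v$. Together with (3), this proves (a) and the first part of (b).

Next, $|\xi|\le t_s\le2^s\ln N\le2^sn^2+o(N\rho^4)$, because $2^n\ln N=o(N\rho^4)$ when $\ln N>n^2$. If $s\le d+1$, then $2^s\le4N\rho^4$, so the terms of (4) other than $NI$ are $o(N\rho^2/n)$. This proves the rest of (b), and (c). If $s\le d-3\log_2n$ and $I>0$, those terms are $o(NI)$, which proves (d).

For (e), the left side minus the right side equals

$$[f(X|Q)-f(X|P)]+[f(X|PC)-f(X|C)].$$

The entropies contribute at most $0$ to the first bracket. By (1) and (2), they contribute $N\hat I(X;P|C)\le7\cdot2^s\ln v$ to the second. Since $s\ge1$, the other terms total

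$$-t_{|Q|}+t_s-t_{s+1}+t_1+O(2^s)\le t_0-t_s+O(2^s)\le-7.5\cdot2^s\ln v+O(2^s).$$

The sum is negative. □

### 3.2 REACHABLE MODELS

Every run can be written as a sequence of DAGs that starts at the empty graph and proceeds by covered arc reversals, improving additions and improving removals. We call this an *improving sequence*. It can be made to pass through any chosen representative of a visited model.

A covered arc reversal exchanges the in-degrees of its endpoints. Hence, by Lemma 1(a) and induction, no arc ever joins two copies and no in-degree exceeds $\min(D,n)$. Lemma 1 thus applies to every move that a run considers.

We first show that missing $M^*$ also means a worse score.

**Lemma 2** *Every model other than $M^*$ that is visited by an improving sequence has a lower score than $M^*$.*

**Proof:** The score is additive over copies, so let $r=1$. Fix a visited DAG and a causal order of it. For $X\in Pa(C)$, let $P_X$ be the set of parents of $C$ that precede $X$. The score of the DAG minus that of $G^*$ is the sum over the features of

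$$\delta_X=f(X|Pa(X))-f(X|C)+\mathbf 1[X\in Pa(C)]\,\Delta(X,C|P_X).$$

There are three cases.

- If $X$ is a child of $C$, then $\delta_X\le0$ by Lemma 1(a), with equality only if $Pa(X)=\{C\}$.
- If $X$ is a parent of $C$, then $\delta_X\le O(nN\rho^4)$ by (b) and (e).
- If $X$ is not adjacent to $C$, then $\delta_X\le-N\rho^2/3$ by (b) and (c).

Since $n^2\rho^4=o(\rho^2)$, the sum is negative if the third case occurs. Otherwise $Pa(X)\subseteq P_X$ for every parent $X$ of $C$. Then (e) gives $\delta_X\le0$, with equality only if $P_X=\emptyset$. So the sum is negative unless the DAG is a star without v-structures, in which case it represents $M^*$. □

An integer $g\le d$ is a *cap* if $\Delta(X,Y|P)<0$ whenever $X,Y$ are features and $P$ consists of $g$ other features. By Lemma 1(a), $d$ is a cap. A cap is *sharp* if, in addition, $\Delta(X,Y|P)>0$ whenever $P$ consists of fewer than $g$ other features.

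For a given hub $C$, let $An(G)$ consist of $C$ and its ancestors in $G$. Let $\omega(G)$ be the treewidth of the moral graph of the subgraph induced by $An(G)$.

**Lemma 3** *Let $g$ be a cap, and consider an improving sequence.*

*(i) Once $C$ has at least $g+2$ parents, it always has at least $g+2$ parents.*

*(ii) If $g$ is sharp, then once $\omega\ge g+2$, this inequality always holds.*

*In either case, $M^*$ cannot be reached afterwards.*

**Proof:** No feature ever has more than $g$ features as parents. An addition cannot cause this, by the definition of a cap when $C$ is not a parent and by Lemma 1(a) when it is. A covered reversal between two features exchanges their numbers of feature parents. A reversal at $C$ changes no arc between features.

(i) Suppose that $C$ has at least $g+2$ parents. No arc $X\to C$ is covered, because $X$ would need $g+1$ feature parents. If $C$ has exactly $g+2$ parents, removing one lowers the score by Lemma 1(c).

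(ii) Let $G'$ follow $G$, where $\omega(G)\ge g+2$, and put $A=An(G)$. If all the arcs inside $A$ survive, then $\omega(G')\ge\omega(G)$.

An arc into a feature of $A$ cannot be removed, because the parents of that feature are at most $g$ features and the cap is sharp. If an arc into $C$ is removed, then Lemma 1(c) shows that at least $d+2$ parents remain. With $C$ they form a moral clique, so $\omega(G')\ge g+2$.

It remains to consider the reversal of a covered arc $X\to Y$ inside $A$. Here $X\ne C$. The set $A$ remains closed under taking parents, and its moral graph does not change. Every node of $A\setminus\{X\}$ stays in $An(G')$, because a segment $Z\to X\to Y$ of a directed path can be replaced by $Z\to Y$. If $X$ stays too, then $\omega$ is unchanged.

Otherwise $X$ has no children in $A$ in $G'$. Its parents in $G'$ are $Y$ and the new parents of $Y$, and they already form a moral clique, of size at most $g+1$. So the old moral graph is the new one with a node attached to this clique. Hence $\omega(G)\le\max(\omega(G'),g+1)$, and so $\omega(G')\ge g+2$.

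Finally, $G^*$ satisfies neither condition. □

## 4 KES ALGORITHM

Consider one copy. Call a model a *star model* if all its edges meet $C$ and $C$ has at most $d+1$ parents. A feature is *attached* if it is adjacent to $C$. Suppose that $u$ features are unattached.

For each unattached $X$ there is one *right* move, which adds $C\to X$. It gives the same model in all the representatives, and the same model as adding $X\to C$ when $Pa(C)=\emptyset$. There are also $h$ *wrong* moves, which add $X\to C$ when $Pa(C)\neq\emptyset$. If the model has a v-structure, it has a single representative and $h=1$. Otherwise $h$ is the number of attached features. After $j\ge1$ wrong moves and any number of right moves, $C$ has $j+1$ parents.

By Lemma 1(c), all right and wrong moves are improving and no removal is. By (b), (c) and (e), the ranking of the improving moves begins with $u$ blocks, one for each unattached feature, in decreasing order of $\rho_i$. Each block consists of the right move followed by the $h$ wrong moves. Additions between features come after all the blocks.

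**Theorem 4** *For Example 1 with $1\le r\le n$ and typical data of size $N\ge v^{30}$, GES with the BIC or the BDeu returns $M^*$.*

**Proof:** In each copy that still has an unattached feature, the best move is a right move. A copy that has reached its generative model has no improving move, by Lemma 2. □

**Theorem 5** *Fix $0<k<1$ and $\varepsilon>0$, and let $\theta=(1-k)/(2-k)$. There is a constant $c>0$ such that the following holds for Example 1 with $r=1$ and large $n$, for typical data, and for KES with the BIC or the BDeu.*

*(i) If $v^{30}\le N\le2^{(\theta-\varepsilon)n}$ then, with probability at least $1-e^{-cn}$, KES returns a model that has a lower score than $M^*$ and in which $C$ has more than $\log_2(N/n^8)$ parents.*

*(ii) If $N\ge2^{(\theta+\varepsilon)n}$, then KES returns $M^*$ with probability $1-o(1)$.*

**Proof:** Suppose that there are $b$ improving moves, and let $m=\max(1,\lfloor kb\rfloor)$. The move of rank $j$ is selected with probability

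$$q_j=\binom{b-j}{m-1}\Big/\binom bm.$$

This is non-increasing in $j$. We have $q_1=m/b\ge k/2$, and the selected rank exceeds $j$ with probability at most $(1-k/2)^j$. For fixed $j$, $q_j$ tends to $k(1-k)^{j-1}$ as $b\to\infty$. The probability of an even rank therefore tends to $\theta$.

In a star model with $h\ge1$, the right moves have ranks $1,h+2,2h+3,\dots$ By monotonicity, their total probability is at most that of the odd ranks. Hence, when $u\ge\sqrt n$:

- the move is neither right nor wrong with probability at most $(1-k/2)^u$;
- the move is wrong with probability at least $\theta-o(1)$;
- if there is a v-structure, the move is wrong with probability at most $\theta+o(1)$.

The first bound also holds at the first step, where $h=0$.

(i) We may assume $\varepsilon<\theta$, and we have $d+1\le(\theta-\varepsilon)n$. Follow the run for $\lfloor(1-\varepsilon/2)n\rfloor$ steps, or until it leaves the star models. Throughout, $u\ge\varepsilon n/2$. Thus the probability of a move that is neither right nor wrong is at most $n(1-k/2)^{\varepsilon n/2}$.

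After the first step, each move is wrong with conditional probability at least $\theta-o(1)$. Independent trials with this probability have at least $(\theta-\varepsilon/3)n$ expected successes in the given number of steps. By coupling with such trials and applying Hoeffding's inequality, the run makes $d+1$ wrong moves with probability $1-e^{-\Omega(n)}$. At that point $C$ has $d+2$ parents, and Lemmas 2 and 3(i) give the claim.

(ii) Now $d-3\log_2n\ge(\theta+\varepsilon/2)n$. We show that, with probability $1-o(1)$, no in-degree in any representative of a visited model exceeds $(\theta+\varepsilon/2)n$. By Lemma 1(a) and (d), the sign of $\Delta$ then agrees with conditional independence for every move from the final model. By Theorem 1, that model is $M^*$.

The first wrong move creates a v-structure. So the first and third bounds above, with Hoeffding's inequality, show that with probability $1-o(1)$ the first $n-\lceil\sqrt n\rceil$ moves are all right or wrong, and leave $C$ with at most $(\theta+\varepsilon/4)n$ parents.

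Call a feature *settled* if $C$ is its only adjacent node and it belongs to no v-structure. Let $z$ be the number of unsettled features, which at this point is at most $(\theta+\varepsilon/4)n+\lceil\sqrt n\rceil$. In any representative, $C$ has at most one settled parent. All the in-degrees are therefore at most $z+1$.

While $z+1\le(\theta+\varepsilon/2)n$, three facts hold.

1. No edge at $C$ is removed, by Lemma 1(c). Removing an edge between features unsettles nothing. Adding an edge between features unsettles at most its endpoints, and adding an edge at $C$ unsettles at most one feature. Hence each step raises $z$ by at most two.

2. If some feature is unattached, it can be joined to $C$ in the direction given by a causal order. By Lemma 1(b) and (c), the best move then attaches a feature. That move is selected with probability at least $k/2$.

3. If all the features are attached, then $z$ does not increase. Indeed, an improving addition $X\to Y$ requires $C\notin Pa(Y)$, and so $Y\to C$. Acyclicity then forces $X\to C$. Thus $X$ and $Y$ already belong to a v-structure.

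By the first two facts, with probability $1-o(1)$ all the features are attached within $n^{2/3}$ further steps, during which $z$ grows by $o(n)$. By the first and third, the bound on $z$ then holds until the run stops. □

Restarts are of little help in case (i): with high probability, all of $e^{cn/2}$ runs on the same data score lower than the single run of GES. The models they return have more than $N/n^8$ parameters, whereas $M^*$ has $2n+1$. The values $k=0.4$ and $k=0.8$ used by Nielsen et al. give $\theta=3/8$ and $\theta=1/6$.

## 5 SES ALGORITHM

SES ignores the ranking of the moves, so it needs a different argument. We show that it may connect the features into a DAG of large treewidth before it touches the hub, and then place the hub below almost all of them.

**Theorem 6** *Fix $0<\varepsilon<1$ and either the BIC or the BDeu. There is a constant $c>0$ such that, for every large $n$, some sample size $N\ge2^{(1-\varepsilon)n}$ has the following property. For Example 1 with any $1\le r\le n$ and typical data of size $N$, SES returns $M^*$ with probability at most $(1-c)^r$.*

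**Proof:** *The sample size.* Let $g=\lceil(1-\varepsilon)n\rceil$. Recall that $t_g$ depends on $N$, and let $N$ be the largest integer with $N\rho^4/2\le\frac23t_g$. Then

$$2^g\le N\le4^n,\qquad N\rho^4/2=(\tfrac23+o(1))\,t_g,\qquad g\le d.$$

Consider two features and a set of $s\le g$ other features. By (3), $NI/t_g$ lies between $\frac23-o(1)$ and $\frac23\cdot1.21+o(1)<1$. Since $\ln N=\Theta(n)$, the last two terms of (4) are $o(t_g)$. Also $t_s\le t_g/2$ for $s<g$. Hence $g$ is a sharp cap.

We first treat one copy. Put

$$\eta=\varepsilon/11,\quad a=\lceil\eta n\rceil,\quad K=\lceil16/\eta^2\rceil,\quad T=(2K+1)n,\quad\Lambda=4e^{105(2K+1)}.$$

*Counting neighbors.* Let $\Phi=\sum_Y(1+\deg Y)^3$, where the sum is over the features. Call a model *plain* if $C$ is isolated, the skeleton has no triangle and $\Phi\le\Lambda n$. Its degrees are $O(n^{1/3})$. By Lemma 1(c) and the sharpness of the cap, its improving moves are exactly the additions.

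Let $\pi(Y)$ be the number of different parent sets of $Y$ among the representatives of a plain model. Without triangles, a covered arc $X\to Y$ has $Pa(X)=\emptyset$ and $Pa(Y)=\{X\}$. So the nodes with two or more parents have the same parents in all the representatives. There are at most $n$ other edges, and each gives at most two singleton parent sets. Therefore

$$\pi(Y)\le1+\deg Y,\qquad\sum_{Y}\pi(Y)\le3n+1,$$

where this sum includes $C$. The neighbor obtained by adding $X\to Y$ is determined by $X$, $Y$ and $Pa(Y)$, since these determine its skeleton and v-structures. Thus there are at most $4n^2$ improving moves, and at most $5n(1+\deg Y)$ of them add an edge at a given node $Y$.

Call a move *admissible* if it joins two features at distance greater than two in the skeleton. At most $\Phi$ pairs are within distance two, so there are at least $n^2/3$ admissible moves. At most $5n$ moves touch $C$. The number of moves that close a triangle is at most

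$$\sum_{(X,Z)}(1+\deg X)(1+\deg Z)\le\sum_X\deg X\,(1+\deg X)^2\le\Phi,$$

where the first sum is over ordered adjacent pairs. Hence, in a plain model, SES makes an admissible move with probability at least $1-3(5+\Lambda)/n$.

*An auxiliary process.* Starting from the empty graph, make $T$ uniformly random admissible moves, but abort as soon as $\Phi>\Lambda n$. Denote the models by $M_0,M_1,\dots$ Any unaborted trajectory of length at most $T$ is at least $c_1$ times as likely under SES as under this process, where

$$c_1=e^{-4(5+\Lambda)(2K+1)}.$$

A step adds an edge at $Y$ with probability at most $15(1+\deg Y)/n$. This raises the term of $Y$ in $\Phi$ by at most $7(1+\deg Y)^2$. So the expected increase of $\Phi$ in a step is at most $105\Phi/n$. Initially $\Phi=n$, and its final expectation is therefore at most $\Lambda n/4$. The process aborts with probability at most $1/4$.

Suppose that, for each of the at most $3^n$ pairs $(A,B)$ of disjoint sets of features, certain admissible moves are *marked*. Fix $Kn$ consecutive steps. The probability that, for some pair, each of these steps offers at least $a^2/2$ marked moves and none is taken is at most

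$$3^n(1-\eta^2/8)^{Kn}=o(1).$$

We use this bound twice.

In the first $Kn$ steps, take $|A|=|B|=a$ and mark the moves that join $A$ to $B$. There are always at least $a^2-\Lambda n\ge a^2/2$ of them. In the next $Kn$ steps, take arbitrary $A$ and $B$, and mark a move if it joins some $X\in A$ to some $Y\in B$ and creates a v-structure $X\to Y\leftarrow Z$. We conclude that, with probability at least $1/2$, the process does not abort and has both of the following properties.

(P1) In $M_{Kn}$, any two disjoint sets of $a$ features are joined by an edge.

(P2) For each pair $(A,B)$, there is a time $t$ with $Kn\le t<2Kn$ at which a marked move is taken or fewer than $a^2/2$ are available.

*Many ancestors.* Fix such a trajectory and a representative $G$ of $M_T$. Let $G_t$ be the subgraph of $G$ with the skeleton of $M_t$. No triangle is ever formed, so whether a path of two edges is a v-structure never changes. Hence $G_t$ represents $M_t$.

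Let $A$ be the last $a$ features in a causal order of $G$, and let $B$ be the other features. There is no arc from $A$ to $B$ in $G$, so no marked move was taken for this pair. By (P2), some $M_t$ with $Kn\le t<2Kn$ offers fewer than $a^2/2$ marked moves.

Take $X\in A$ and $Y\in B$ such that $Y$ is not an ancestor of $X$ in $G_t$. Adding $X\to Y$ to $G_t$ creates no cycle. It is a marked move unless $Y$ has no parent or the two nodes are within distance two. The features without parents are pairwise non-adjacent, so by (P1) there are fewer than $2a$ of them. The number of such pairs $(X,Y)$ is thus at most

$$a^2/2+2a^2+\Lambda n\le3a^2.$$

Consequently, at least $a/2$ members of $A$ have at most $6a$ non-ancestors in $B$. Each of them has at least $n-7a$ ancestors in every $G_j$ with $2Kn\le j<T$.

*The trap.* Let $X$ be such a feature, and add $X\to C$ to $G_j$. Let the skeleton on the $m\ge n-7a$ ancestors of $C$ have treewidth $w$. A graph of treewidth $w$ has a set of at most $w+1$ nodes whose removal leaves no component with more than half of the remaining nodes (Robertson and Seymour 1986). These components can be grouped into two parts with at least $(m-w-1)/3$ nodes each.

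No edge joins the two parts, so (P1) gives $(m-w-1)/3<a$. Hence

$$\omega\ge w\ge m-3a\ge n-10a\ge g+2.$$

By Lemma 3(ii), a run that makes this move never reaches $M^*$.

We now return to SES. For each $j$ with $2Kn\le j<T$, the probability that SES touches $C$ for the first time at step $j+1$, and does so with such a move, is at least

$$\frac{c_1}{2}\cdot\frac{a/2}{4n^2}\ge\frac{c_1\eta}{16n}.$$

These $n$ events are disjoint. So SES fails with probability at least $c=c_1\eta/16$.

*Several copies.* The improving moves are the disjoint union of the improving moves of the copies. Given the copy in which SES moves, the move is uniform among those of that copy. The final model is therefore distributed as the result of $r$ independent runs, one for each copy. The argument above applies to each of them. □

The case $r=1$ shows that the factor $2^v$ in Theorem 3 cannot be replaced by $2^{(1-\varepsilon)v}$ for any $\varepsilon>0$. This holds even if we only ask that one run of SES succeed with probability $1-o(1)$ on a naive Bayes distribution that GES learns from polynomially many cases. Using independent copies, as in Example 2 of Nielsen et al., amplifies the failure. With $r$ a large constant, the success probability falls below any given positive constant at a sample size that is still exponential in $v$.

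## 6 CONCLUSIONS

We showed that the asymptotic optimality of KES cannot be strengthened to a polynomial bound on the sample size for any fixed $k<1$. This is so even when the generative DAG is a tree, all its dependencies have inverse polynomial strength, and GES succeeds with polynomially many cases. On our example the exponent is exactly $(1-k)/(2-k)$ for $0<k<1$. For SES with the BIC, the worst case sample size that guarantees success with probability $1-o(1)$, over the distributions of Theorem 3 with any fixed $\tau\ge9$, is $2^{(1+o(1))v}$.

The results concern KES as Nielsen et al. define it, with uniform sampling of improving models and no bound on the number of parents. They do not cover its approximate implementation by random covered arc reversals. Our example also uses correlations that shrink with $n$ and a node of large degree. Whether an exponential separation for fixed $0<k<1$ is possible on trees of bounded degree, with dependencies of constant strength along the arcs, remains open.
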